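# Near-optimal worst-case complexity of BFGS on self-concordant functions, with or without function values in the secant equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the BFGS method with arbitrary Wolfe steps, using either the standard secant equation or a safeguarded, affine invariant form of the Zhang–Xu equation. On a self-concordant function of $n$ variables with positive definite Hessian and initial gap $\Delta$, it reaches accuracy $\varepsilon$ in $O(n\Delta\log^3 n+\Gamma+\log(1/\varepsilon))$ iterations. Here $\Gamma$ is $n$ plus a logarithmic measure of the error in the initial matrix. For $\Delta$ at least a constant multiple of $\log n$, every deterministic method using function values and gradients needs $\Omega(n\Delta/\log n)$ evaluations in the worst case. We also prove an explicit superlinear rate when the unit step is tried first and the Armijo constant is below $1/2$. Finally, started near the analytic center, the short-step barrier method with BFGS solves linear programs with a bounded feasible set and $O(n)$ inequalities in $n$ iterations, up to logarithmic factors. Exact arithmetic is assumed throughout.

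## 1 Introduction

We study the problem
$$\min f(x),\qquad x\in\mathbb R^n,\quad n\ge2,\tag{1}$$
where $f$ is smooth on an open convex set $D$ and equals $+\infty$ outside it. Write $g=\nabla f$, $G=\nabla^2f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. A secant method moves from $x_k$ along $d_k=-B_k^{-1}g_k$ and then imposes
$$B_{k+1}s_k=y_k,\qquad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k.\tag{2}$$
The most widely used method of this kind is BFGS.

Powell [17] proved that BFGS with Wolfe steps converges on smooth convex functions with bounded level sets. Byrd and Nocedal [3] introduced the trace–determinant function used in much of the later work. Explicit rates are recent:

- Rodomanov and Nesterov [20] obtained local rates.
- Rodomanov [19] and Jin, Jiang and Mokhtari [9] obtained global bounds for uniformly convex functions. These contain terms polynomial in the condition number.
- Ding, Jin, Yang and Zhou [4] obtained sublinear rates for convex functions with Lipschitz gradient.

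A second line of work tries to improve (2) by using function values [2, 24, 25, 26]. Zhang and Xu [26] correct $y_k$ by means of
$$\vartheta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k.\tag{3}$$
Our starting point, [1], observes that this correction is reliable only for short steps. It switches the correction off when $\|s_k\|>1$, and adds a shift of Li–Fukushima type [13] to treat nonconvex functions. Its evidence for a gain in efficiency is numerical. This leaves two questions: how many evaluations do such methods need, and how much can any use of function values save?

A scale-free way to say that $\vartheta_k$ is small on short steps is self-concordance (see Section 2). On self-concordant functions, the damped Newton method needs $O(\Delta+\log\log(1/\varepsilon))$ iterations, where $\Delta=f_0-\min f$ [16]. For BFGS, Gao and Goldfarb [6] proved superlinear convergence with special step sizes, assuming uniform bounds on the Hessian. The closest result, by Jin and Mokhtari [10], gives affine invariant rates with Wolfe steps. It requires strong self-concordance in the sense of [20], which excludes logarithmic barriers. We know of no earlier bound for BFGS that is polynomial in $n$ and $\Delta$ on the whole class.

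We prove the following for BFGS and its function-value variants in Algorithm 1, when $f$ is self-concordant with positive definite Hessian and has a minimizer.

1. Accuracy $\varepsilon$ is reached in $O(n\Delta\log^3n+\Gamma+\log(1/\varepsilon))$ iterations, with $\Gamma$ defined in (12). With the usual bisection search, this also bounds the number of evaluations (Theorem 3.1).
2. If the unit step is tried first and the Armijo constant is below $1/2$, an explicit superlinear rate sets in after $O(n\Delta\log^3n+\Gamma)$ iterations (Theorem 3.2).
3. For $n\ge4$ and $\Delta\ge C\log n$, every deterministic method using values and gradients needs $\Omega(n\Delta/\log n)$ evaluations (Theorem 4.1). Thus, at fixed accuracy and with $B_0$ within a factor $n^{O(1)}$ of $G(x_0)$, classical BFGS is optimal up to a factor $O(\log^4n)$.
4. Started near the analytic center of a polytope with $m$ inequalities, the short-step barrier method with BFGS needs $\sqrt{mn}$ iterations, up to logarithmic factors (Theorem 4.2).

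The proof has two main ingredients. The first is a potential that falls by a constant at each step and is Lipschitz in the logarithm of the reference Hessian. The second is a near-conjugacy property of inexact BFGS steps, which shows that the iterates cannot travel far unless $f$ decreases.

Section 2 states the algorithm and Section 3 proves the upper bounds. Section 4 contains the lower bound and the application to barrier methods.

## 2 Modified secant equation

Let $h(r)=s_k^TG(x_k+rs_k)s_k$. Then $y_k^Ts_k=\int_0^1h$, and Taylor's formula gives
$$\vartheta_k=\int_0^1(6r-3)h(r)\,dr=3\int_0^1r(1-r)h'(r)\,dr.\tag{4}$$
Hence $\vartheta_k=\frac12\nabla^3f(x_k)[s_k,s_k,s_k]+o(\|s_k\|^3)$. Put $\|v\|_x=(v^TG(x)v)^{1/2}$. The self-concordance inequality
$$|\nabla^3f(x)[v,v,v]|\le2\|v\|_x^3\tag{5}$$
therefore says exactly that $|\vartheta_k|\le(1+o(1))(y_k^Ts_k)^{3/2}$ for short steps.

The Zhang–Xu family replaces $y_k$ by $y_k+\vartheta_ku/(s_k^Tu)$ for a vector $u$. We take the affine invariant choice $u=y_k$, with a weight as in [1]:
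$$B_{k+1}s_k=t_ky_k,\qquad t_k=\text{the point of }[\tfrac12,2]\text{ nearest to }1+\rho_k\frac{\vartheta_k}{y_k^Ts_k}.\tag{6}$$
The weights $\rho_k\in[0,1]$ are arbitrary. **The choice $\rho_k=0$ is classical BFGS.** The choices $1$ and $1/3$ give safeguarded forms of the updates in [2, 26] and [24]. The weight used in [1] is also allowed. Its Euclidean choice $u=s_k$ and its shift are not covered.

**Algorithm 1.**

*Step 1.* Choose $0<\sigma_1<\sigma_2<1$, $x_0\in D$ and $B_0\succ0$. Set $k=0$.

*Step 2.* If $g_k=0$, stop. Otherwise put $d_k=-H_kg_k$, where $H_k=B_k^{-1}$.

*Step 3.* Choose any $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies
$$f_{k+1}\le f_k+\sigma_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma_2g_k^Ts_k.\tag{7}$$

*Step 4.* With $t_k$ from (6), set
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+t_k\frac{y_ky_k^T}{y_k^Ts_k}.$$
Increase $k$ by one and return to Step 2.

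When counting evaluations, we use the *bisection search* of [12]. It starts with the trial step $1$ and the bracket $(0,\infty)$. A trial violating the first condition in (7) becomes the upper end. A trial violating only the second becomes the lower end. The next trial is the midpoint, or twice the lower end if the upper end is infinite.

## 3 Convergence analysis

**Assumption A.** The function $f$ is $C^3$ on $D$, has positive definite Hessian, satisfies (5), tends to $+\infty$ at the boundary of $D$, and attains its minimum $f_*$.

We use the following standard facts [15, Section 4.1]. Let $x\in D$, $r=\|x'-x\|_x$, $\lambda(x)^2=g(x)^TG(x)^{-1}g(x)$ and $\mathcal T(x,v)=G(x)^{-1/2}\nabla^3f(x)[v]\,G(x)^{-1/2}$. Then
$$\|\mathcal T(x,v)\|\le2\|v\|_x.\tag{8}$$
If $r<1$, then $x'\in D$ and
$$(1-r)^2G(x)\preceq G(x')\preceq(1-r)^{-2}G(x).\tag{9}$$
If $x'\in D$, then
$$f(x')-f(x)-g(x)^T(x'-x)\ge r-\log(1+r),\qquad (g(x')-g(x))^T(x'-x)\ge\frac{r^2}{1+r}.\tag{10}$$
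Finally, with $\lambda=\lambda(x)$,
$$f(x)-f_*\ge\lambda-\log(1+\lambda),\qquad f(x)-f_*\le\lambda^2\ \text{ if }\lambda\le\tfrac12.\tag{11}$$

**Assumption B.** The number $\chi\in[2,2n]$ satisfies $\|\mathcal T(x,v)\|_*\le\chi\|v\|_x$ for all $x,v$, where $\|\cdot\|_*$ is the nuclear norm.

This is no restriction, since $\chi=2n$ always works by (8). For a linear function plus $-\sum_i\log(b_i-a_i^Tx)$, one can take $\chi=2\sqrt n$, as in [11]. Indeed, in this case $\mathcal T=U^T\operatorname{diag}(e)U$ with $U^TU=I$ and $\|e\|=2\|v\|_x$, so its Frobenius norm is at most $2\|v\|_x$.

Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $G(x_0)^{-1}B_0$, and put
$$\Gamma=n+\sum_i|\log\mu_i|,\qquad K=\chi\Delta\log^3\chi+\Gamma.\tag{12}$$
The letters $c$ and $C$ denote positive constants that depend only on $\sigma_1,\sigma_2$ and may change from line to line. We write
$$\delta_k=-g_k^Ts_k,\quad w_k=y_k^Ts_k,\quad \nu_k=g_k^TH_kg_k,\quad \beta_k=\frac{w_k}{\delta_k},\quad z_k=\frac{\alpha_k}{\beta_k},\quad \bar G_k=\int_0^1G(x_k+rs_k)\,dr.$$
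Thus $\delta_k=\alpha_k\nu_k$, $y_k=\bar G_ks_k$ and $\sum_k\delta_k\le\Delta/\sigma_1$. The update reads
$$B_{k+1}=\widehat B_k+t_k\frac{y_ky_k^T}{w_k},\qquad \widehat B_k=B_k-\frac{g_kg_k^T}{\nu_k}\succeq0,\qquad \widehat B_ks_k=0.\tag{13}$$
The *length* of a segment $[x,x+s]\subset D$ is $\int_0^1\|s\|_{x+rs}\,dr$. Let $\ell_k$ be the length of step $k$.

**Lemma 3.1.** On a segment $[x,x+s]$ of length $\ell$, any two Hessians are within a factor $e^{2\ell}$ of each other, and
$$\ell-1+e^{-\ell}\le f(x+s)-f(x)-g(x)^Ts.\tag{14}$$
Moreover,
$$\ell_k\le C(\sqrt{\delta_k}+\delta_k),\qquad 1-\sigma_2\le\beta_k\le2(1-\sigma_1)e^{2\ell_k},\qquad |t_k-1|\le C\ell_k.$$

**Proof.** The first claim follows by integrating (8). Put $h(r)=\|s\|_{x+rs}^2$ and $L(r)=\int_r^1\sqrt h$. By the first claim,
$$(1-r)\sqrt{h(r)}\ge\int_r^1\sqrt{h(u)}\,e^{L(u)-L(r)}du=1-e^{-L(r)}.$$
Multiplying by $\sqrt{h(r)}$ and integrating gives (14).

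For step $k$, the right side of (14) is at most $(1-\sigma_1)\delta_k$ by (7), which bounds $\ell_k$. It is also at least $\frac12\min h\ge\frac12e^{-2\ell_k}w_k$, which bounds $\beta_k$ from above. The lower bound on $\beta_k$ is the second condition in (7). Finally, (4) gives $|\vartheta_k|\le3\min\{w_k,\max h-\min h\}\le C\ell_kw_k$. ∎

### 3.1 A potential function

Put $\gamma=\min\{\sigma_1,1-\sigma_2\}$, $\eta=\gamma^2/64$ and $\tau=4/\eta$. For a reference matrix $A\succ0$, let $X=(\tau A)^{-1}B$ and define
$$E(g,B,A)=g^T(\tau A+B)^{-1}g,\qquad \Phi(B,A)=2\log\det(I+X)-\eta\log\det X,\qquad \Psi=\log E+\Phi.$$
Unlike the function of [3], $\Phi$ grows only logarithmically in $B$. Log-determinant potentials are also used in the local analysis [20]. In terms of the eigenvalues $\xi_i$ of $X$,
$$\eta\sum_i|\log\xi_i|\le\Phi\le2n+2\sum_i|\log\xi_i|,\qquad \Psi\ge\log\frac{g^TA^{-1}g}{\tau}.\tag{15}$$
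The last inequality holds because $\Phi\ge\log(1+\max_i\xi_i)$.

**Lemma 3.2.** Along a smooth path of reference matrices, each of $\log E$, $\Phi$ and $\Psi$ changes at rate at most $3\|A^{-1/2}\dot AA^{-1/2}\|_*$. In particular, replacing $G(x)$ by $G(x')$ changes each of them by at most $3\chi$ times the length of $[x,x']$.

**Proof.** Change coordinates so that $A=I$ at the given instant. Then $|(\log E)^{\cdot}|\le\|\dot A\|$, and
$$\dot\Phi=\operatorname{tr}\big[(2\tau(\tau I+B)^{-1}-(2-\eta)I)\dot A\big].$$
The matrix multiplying $\dot A$ has norm at most $2$. ∎

**Lemma 3.3.** If $e^{-\theta}A\preceq\bar G_k\preceq e^\theta A$, then
$$\Psi(g_{k+1},B_{k+1},A)\le\Psi(g_k,B_k,A)-\eta+C(\ell_k+\theta),$$
$$\Phi(B_{k+1},A)\le\Phi(B_k,A)-\eta|\log z_k|+C(1+\theta).$$

**Proof.** Drop the index $k$ and take $A=I$. Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{s,y\}$, and put $A'=\Pi\bar G\Pi+I-\Pi$. Then $A's=y$ and $\|\log A'\|_*\le2\theta$. By Lemma 3.2 along the path $(A')^r$, replacing $A$ by $A'$ costs at most $6\theta$ on each side. After another change of coordinates, we may therefore assume that $A=I$ and $y=s$.

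Let $M=\tau I+\widehat B$ and $q=g^TM^{-1}g/\nu$. Since $\tau I+B=M+gg^T/\nu$,
$$\det(\tau I+B)=(1+q)\det M,\qquad E=\frac{\nu q}{1+q}.$$
By (13), $s$ is an eigenvector of $M$ with eigenvalue $\tau$. Passing from $M$ to $\tau I+B_+$ only changes this eigenvalue to $\tau+t$. The component of $g$ along $s$ has squared norm $\delta/\beta=z\nu$. Passing to $g_+$ only multiplies this component by $1-\beta$. Also $\det B_+/\det B=tw/(s^TBs)=t/z$. Consequently $q\ge z/\tau$, and
$$\frac{E_+}{E}=\frac{1+q}{q}\Big(q-\frac z\tau+\frac{(1-\beta)^2z}{\tau+t}\Big),\tag{16}$$
$$\Phi_+-\Phi=-2\log(1+q)+2\log\Big(1+\frac t\tau\Big)+\eta\log\frac zt.\tag{17}$$
The claim about $\Phi$ follows from (17) and $q\ge z/\tau$.

Suppose that $\beta\le2-\gamma$, so that $(1-\beta)^2\le1-\gamma$. With $\zeta=z/\tau$,
$$\Psi_+-\Psi\le-\log(1+q)-\gamma\zeta/q+\eta+\eta\log(2z).$$
Considering $q\ge\sqrt\zeta$ and $q\le\sqrt\zeta$ separately, and then using concavity and $\sqrt\zeta=\gamma\sqrt z/16$, we get
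$$\log(1+q)+\gamma\zeta/q\ge\gamma\log(1+\sqrt\zeta)\ge4\eta\log(1+\sqrt z)\ge\eta\log(16z).$$
Thus $\Psi_+-\Psi\le\eta(1-\log8)\le-\eta$.

If $\beta>2-\gamma$, then $\ell\ge c$ by Lemma 3.1, and (16) gives $E_+/E\le4e^{4\ell}(1+q)$. Hence
$$\Psi_+-\Psi\le C+4\ell-\log(1+z/\tau)+\eta\log(2z)\le-\eta+C\ell.\qquad∎$$

### 3.2 Distance travelled by the iterates

Changing the reference matrix at every step would cost about $\chi\sqrt{\delta_k}$ per step, and would give a bound of order $\chi^2\Delta$. We now show that it can be changed much less often.

Put $\hat s_k=s_k/\sqrt{w_k}$ and $\hat y_k=y_k/\sqrt{w_k}$. For an interval of steps $J=\{j,\dots,l-1\}$, let
$$W_J=\sum_{k=j}^{l-1}w_k,\qquad S_J=\sum_{k=j+1}^{l-1}\frac1{\nu_k}.$$
Call $J$ *calm* if $W_JS_J\le1/8$. Single steps are calm, and so are subintervals of calm intervals.

**Lemma 3.4.** If $J$ is calm, the strictly triangular matrix with entries $\hat s_k^T\hat y_i$, for $i<k$ in $J$, has operator norm at most $1/(1-\sigma_2)$.

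**Proof.** Given a vector $a=(a_i)_{i\in J}$, put
$$p_k=\sum_{j\le i<k}a_i\hat y_i,\qquad \omega_k=\frac{s_k^Tp_k}{\delta_k},\qquad r_k=p_k+\omega_kg_k.$$
Then $s_k^Tr_k=0$, that is, $g_k^TH_kr_k=0$. (Such projections are familiar from analyses with exact line searches, for example [18].) We have
$$r_{k+1}+(\omega_k-\omega_{k+1})g_{k+1}=r_k+(a_k+\omega_k\sqrt{w_k})\hat y_k.$$
The inverse update is $H_{k+1}=(I-\hat s_k\hat y_k^T)H_k(I-\hat y_k\hat s_k^T)+\hat s_k\hat s_k^T/t_k$. Taking squared $H_{k+1}$-norms of both sides therefore gives
$$r_{k+1}^TH_{k+1}r_{k+1}+\nu_{k+1}(\omega_{k+1}-\omega_k)^2=r_k^TH_kr_k+(a_k+\omega_k\sqrt{w_k})^2/t_k.$$
Sum over $j\le k\le l-2$, and use $r_j=0$ and $\omega_j=0$. For $\bar\omega=\max_J|\omega_k|$, the Cauchy–Schwarz inequality yields
$$\bar\omega\le\sqrt{2S_J}\,\big(\|a\|+\bar\omega\sqrt{W_J}\big).$$
As $J$ is calm, $\bar\omega\sqrt{W_J}\le\|a\|$. Since $\hat s_k^Tp_k=\omega_k\sqrt{w_k}/\beta_k$, we obtain $\sum_J(\hat s_k^Tp_k)^2\le\|a\|^2/(1-\sigma_2)^2$. ∎

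For the rest of this section, put $M=\lceil\chi\rceil$ and $\Lambda=\log(2M)$.

**Lemma 3.5.** There is a constant $c_1>0$ with the following property. If $J=\{j,\dots,l-1\}$ is calm, $|J|\le M$ and $W_J\le c_1\Lambda^{-4}$, then
$$\|x_k-x_i\|_{x_j}^2\le C(w_i+\dots+w_{k-1})\qquad(j\le i<k\le l),\tag{18}$$
$$\sum_{k\in J}\big(\hat y_k^T(x_{k+1}-x)\big)^2\le C\big(\|x_j-x\|_{x_j}^2+W_J\big)\qquad(x\in\mathbb R^n).\tag{19}$$

**Proof.** By Lemma 3.4,
$$-g_i^T(x_k-x_i)=\sum_{i\le u<k}\delta_u+\sum_{i\le v<u<k}s_u^Ty_v\le C\sum_{i\le u<k}w_u.$$
Since $f_k\le f_i$, inequalities (10) and (9) give (18) when $c_1$ is small.

Choose coordinates with $G(x_j)=I$. On the convex hull of $x_j,\dots,x_l$ we then have $\frac12I\preceq G\preceq2I$, and $G$ is $C$-Lipschitz by (8). Write $\hat y_k=\hat s_k+e_k$, where $e_k=(\bar G_k-I)\hat s_k$. Let $b$ and $b'$ be the operator norms of $a\mapsto\sum_Ja_k\hat s_k$ and $a\mapsto\sum_Ja_ke_k$.

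We use the dyadic device of Rademacher and Menshov. Bisect $J$ repeatedly down to single steps, obtaining a tree with at most $C\Lambda$ levels. For a node $V$, let $V^+$ be its parent, $G_V$ the Hessian at its first iterate, and $a_V$ the restriction of $a$ to $V$. Telescoping along the branches gives
$$\sum_Ja_ke_k=\sum_{V\ne J}(G_V-G_{V^+})\sum_{k\in V}a_k\hat s_k+\sum_Ja_k(\bar G_k-G(x_k))\hat s_k.$$
By (18), $\|G_V-G_{V^+}\|\le C\sqrt{W_{V^+}}$ and $\|\bar G_k-G(x_k)\|\le C\sqrt{w_k}$. Applying Cauchy–Schwarz on each level gives
$$b'\le C\Lambda\sqrt{W_J}\,b.$$
Next,
$$\Big\|\sum_Ja_k\hat s_k\Big\|^2=\sum_Ja_k^2\|\hat s_k\|^2+2\sum_{i<k}a_ia_k\hat s_k^T\hat y_i-2\sum_{i<k}a_ia_k\hat s_k^Te_i.$$
The first two terms are at most $C\|a\|^2$, by $\|\hat s_k\|^2\le2$ and Lemma 3.4. Each pair $i<k$ is separated at exactly one node. The pairs separated at $V$ contribute at most $bb'\|a_V\|^2$ to the last term. Hence
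$$b^2\le C+C\Lambda bb'\le C+C\Lambda^2\sqrt{W_J}\,b^2.$$
For small $c_1$ this gives $b,b'\le C$. By transposition, $\sum_J(\hat y_k^Tv)^2\le C\|v\|^2$ for every $v$.

Apply this with $v=x_l-x$. The remaining terms $\hat y_k^T(x_l-x_{k+1})=\sum_{k<u<l}\hat y_k^T\hat s_u\sqrt{w_u}$ have sum of squares at most $CW_J$, by Lemma 3.4. Together with (18), this proves (19). ∎

**Lemma 3.6.** There is a constant $c_2>0$ with the following property. If $l-j\le M$ and $\Sigma=\sum_{k=j}^{l-1}\delta_k\le c_2\Lambda^{-4}$, then
$$\|x_k-x_j\|_{x_j}\le C\Lambda\sqrt\Sigma\qquad(j\le k\le l).$$

**Proof.** By Lemma 3.1, each step has length at most $C\sqrt\Sigma$, and $W=\sum_{k=j}^{l-1}w_k$ lies between $c\Sigma$ and $C\Sigma$. Take $G(x_j)=I$. We may assume that all these iterates lie within $1/4$ of $x_j$. Indeed, for small $c_2$, the conclusion up to one index implies this assumption up to the next. On that ball, $\frac12I\preceq G\preceq2I$.

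Split the steps from left to right into maximal calm intervals $J_0,\dots,J_{P-1}$. Let $j_q$ be the first index of $J_q$, and put $j_P=l$, $X_q=x_{j_q}$ and $W_q=W_{J_q}$. By (18),
$$\|x_k-X_q\|\le C\sqrt W\qquad(j_q\le k\le j_{q+1}).\tag{20}$$
We may thus suppose that $P\ge2$. Maximality gives
$$\sum_{j_q<k\le j_{q+1}}\frac1{\nu_k}>\frac1{8(W_q+W_{q+1})}\qquad(q\le P-2).\tag{21}$$

For $u\ge1$, let $R(u)$ be the maximum of $\|X_b-X_a\|$ over $0\le a\le b\le P-2$ with $b-a\le u$. Fix a pair attaining it. Put
$$\phi_k=(x_k-X_a)^TB_k(x_k-X_a),\qquad h_k=g_k^T(x_k-X_a).$$
From (13) we get $\phi_k\ge h_k^2/\nu_k$ and
$$\phi_{k+1}=\phi_k-h_k^2/\nu_k+t_k\big(\hat y_k^T(x_{k+1}-X_a)\big)^2.$$
For $t_k=1$, this is the energy identity of Xie [23, Lemma 2]. Since $\phi_{j_a}=0$, summation and (19) give
$$\sum_{k=j_a}^{j_{b+1}}\frac{h_k^2}{\nu_k}\le Cu\,(R(u)^2+W).\tag{22}$$
On the other hand, $f(X_a)-f_k\le\Sigma$ by convexity, so
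$$h_k\ge\tfrac14\|x_k-X_a\|^2-\Sigma.$$

Let $\varrho=C_1[W(R(u)^2+W)]^{1/4}$, with $C_1$ a large constant. Call $q\in[a,b]$ *far* if $\|X_q-X_a\|>\varrho$, and let $F$ be the number of far indices. By (20), $h_k\ge\varrho^2/32$ whenever $q$ is far and $j_q<k\le j_{q+1}$. By (21) and Cauchy–Schwarz, the left side of (22) is then at least $c\varrho^4F^2/W$. Hence $F\le\sqrt u$ if $C_1$ is large enough.

Let $a'$ be the last index in $[a,b]$ that is not far. Then $b-a'\le F$, so
$$R(u)\le\varrho+R(\sqrt u).$$
For $\bar R(u)=1+R(u)/\sqrt W$, this gives $\bar R(u)\le\bar R(\sqrt u)+C\bar R(u)^{1/2}$, and therefore
$$\bar R(u)^{1/2}\le\bar R(\sqrt u)^{1/2}+C.$$
Also $\bar R(2)\le C$ by (20). Iterating gives $\bar R(M)\le C(1+\log\Lambda)^2\le C\Lambda$. The last two intervals are covered by (20). ∎

### 3.3 Global and superlinear rates

Let $E_k,\Phi_k,\Psi_k$ denote the values at $(g_k,B_k,G(x_k))$, and put $Q=\chi(1+\Delta\log^3\chi)$.

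**Lemma 3.7.** After any number $N$ of iterations,
$$\Psi_N\le\Psi_0-\tfrac12\eta N+CQ,\tag{23}$$
$$\Phi_N\le\Phi_0-\eta\sum_{k<N}|\log z_k|+C(N+Q).\tag{24}$$

**Proof.** Let $\bar\delta=c_3\Lambda^{-4}$, with $c_3\le c_2$ to be chosen. Call step $k$ *long* if $\delta_k>\bar\delta$. Split the other steps from left to right into maximal runs of at most $M$ consecutive steps with $\sum\delta_k\le\bar\delta$.

On each run, and on each long step, apply Lemma 3.3 with $A$ equal to the Hessian at the first iterate. Then pass to the Hessian at the last iterate by Lemma 3.2. It remains to add up the errors.

By Lemma 3.6, a run stays within local distance $r=C\sqrt{c_3}/\Lambda$ of its first iterate. Each of its steps has $\ell_k+\theta\le Cr$, and the change of reference costs at most $6\chi r$. Fix $c_3$ so small that the error per step and the number $6r$ are both at most $\eta/4$. The errors per step, together with the reference changes after runs of exactly $M$ steps, then total at most $\eta N/2$.

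Every other run, except possibly the last, has $\sum\delta_k>\bar\delta$ once the following step is included. There are thus at most $1+2\Delta/(\sigma_1\bar\delta)$ such runs, and their reference changes cost at most $C\chi(1+\Delta\Lambda^3)$.

Finally, a long step costs at most $C\chi\ell_k\le C\chi\Lambda^2\delta_k$. These costs total at most $CQ$. ∎

**Lemma 3.8.** At iteration $k$, the bisection search makes at most $C(1+|\log z_k|+\delta_k)$ trials.

**Proof.** Let $\alpha'$ be the step at which the second condition in (7) is an equality. Put $\delta'=\alpha'\nu_k$ and $r=\|\alpha'd_k\|_{x_k+\alpha'd_k}$. By (10), $r^2/(1+r)\le\delta'$, so $r\le1+\delta'$.

Let $u=(\sigma_2-\sigma_1)/(4+4r)$. By (9), the derivative of $v\mapsto f(x_k+v\alpha'd_k)$ on $[0,1+u]$ is at most $-\sigma_2\delta'+4ur^2\le-\sigma_1\delta'$. Thus every step in $[\alpha',(1+u)\alpha']$ is acceptable. This interval stays inside the bracket, so the search terminates, and $\delta'\le\delta_k$.

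After at most $C(1+|\log\alpha_k|)$ trials, the search has stopped or has a bracket $[a,2a]$ with $a\le\alpha'$. At most $1+\log_2(1/u)$ further trials are made. Finally, $|\log\alpha_k|\le|\log z_k|+C(1+\delta_k)$ by Lemma 3.1. ∎

**Theorem 3.1.** Let Assumptions A and B hold, and let $0<\varepsilon\le1/4$. For every $B_0\succ0$ and every choice of weights and Wolfe steps, Algorithm 1 reaches $f_k-f_*\le\varepsilon$ within
$$C\Big(\chi\Delta\log^3\chi+\Gamma+\log\frac1\varepsilon\Big)$$
iterations. With the bisection search, the same bound holds for the number of evaluations of $f$ and $g$. One may always take $\chi=2n$.

**Proof.** Suppose that $f_N-f_*>\varepsilon$. Then $\lambda(x_N)^2\ge\varepsilon$ by (11), so $\Psi_N\ge\log(\varepsilon/\tau)$ by (15). Also $\lambda(x_0)\le C(1+\Delta)$ and $\Phi_0\le C\Gamma$, so $\Psi_0\le CK$. Since $Q\le CK$, inequality (23) gives the bound on $N$. The evaluation count follows from Lemma 3.8, (24) and $\Phi_N\ge0$. ∎

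Superlinear convergence needs the usual condition on the line search.

**Assumption C.** We have $\sigma_1<1/2$, and $\alpha_k=1$ whenever this step satisfies (7).

**Theorem 3.2.** Under Assumptions A, B and C, there is an index $k_0\le CK$ such that, for as long as the algorithm runs,
$$f_{k_0+j}-f_*\le(CK/j)^j\qquad(j\ge1).$$

**Proof.** By Theorem 3.1 and Lemma 3.1, we can choose $k_0\le CK$ so that $f_{k_0}-f_*$ and $\chi\sum_{k\ge k_0}\ell_k$ are below any prescribed constant. By (24), $\Phi_{k_0}\le CK$.

Let $\tilde E,\tilde\Phi$ be defined as $E,\Phi$, but with $\tau=\eta=1$. Up to normalization, $\tilde\Phi$ is the S-divergence [21]. Lemma 3.2 and formulas (15)–(17) hold for these parameters too. In particular, (15) gives $\tilde\Phi_{k_0}\le CK$.

For $k\ge k_0$, change the reference matrix at every step, at a cost $C\chi\ell_k$. With $q_k\ge z_k$ as in Lemma 3.3 for $\tau=1$, put
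$$\pi_k=\log\frac{1+q_k}{2\sqrt{z_k}}\ge0.$$
Since $|t_k-1|\le C\ell_k$, formula (17) gives $\tilde\Phi_{k+1}\le\tilde\Phi_k-2\pi_k+C\chi\ell_k$. Hence $\tilde\Phi_k\le CK$ and $\sum_{k\ge k_0}\pi_k\le CK$.

As $\beta_k\le2$, formula (16) gives $\tilde E_{k+1}/\tilde E_k\le C(1+q_k)\le Ce^{2\pi_k}$. Now suppose that $\pi_k$ is below a small constant. From
$$(1-\sqrt{z_k})^2+q_k-z_k=2\sqrt{z_k}\,(e^{\pi_k}-1)$$
we get $(1-z_k)^2+q_k-z_k\le C\pi_k$. Also $\alpha_k=z_k\beta_k\ge c$, so $\|d_k\|_{x_k}\le C\ell_k$. Since $d_k^T\bar G_kd_k=\nu_k/z_k$, the function $\alpha\mapsto f(x_k+\alpha d_k)$ has initial slope $-\nu_k$ and second derivative $(1+O(\ell_k+\sqrt{\pi_k}))\nu_k$ on $[0,1]$. The unit step is therefore accepted. Then $\beta_k=1/z_k$, and (16) gives $\tilde E_{k+1}/\tilde E_k\le C\pi_k$.

In all cases, $\tilde E_{k+1}/\tilde E_k\le C\pi_ke^{2\pi_k}$. By (15) and the arithmetic–geometric mean inequality,
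$$\lambda(x_{k_0+j})^2\le e^{CK}\tilde E_{k_0+j}\le e^{CK}(CK/j)^j.$$
With (11), this proves the claim when $j$ exceeds a large multiple of $K$. For smaller $j$, it follows from $f_{k_0}-f_*\le1$ after enlarging $C$. ∎

## 4 Comparison with other methods

### 4.1 A lower bound for methods using values and gradients

An *evaluation* at $x$ returns $f(x)$ and $g(x)$ if $x\in D$, and only $+\infty$ otherwise. Our hard functions are barriers of a tube whose axis and cross-section change slowly. Write $x=(r,u)$ with $u\in\mathbb R^{n-1}$, and put
$$\psi(r,u)=r-(u-a(r))^TA(r)(u-a(r)),\qquad D=\{r>0,\ \psi>0\},$$
where the vector $a(r)$ and the matrix $A(r)\succ0$ are smooth in $r$.

**Lemma 4.1.** There are absolute constants $\epsilon_1>0$ and $K_1\ge1$ with the following property. Suppose that
$$-\epsilon_1A\preceq r^iA^{(i)}\preceq\epsilon_1A\quad(i=1,2,3),\qquad \|a^{(i)}\|_A\le\epsilon_1r^{1/2-i}\quad(i=2,3).$$
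Then $D$ is convex, and $-K_1\log\psi$ has positive definite Hessian, satisfies (5) and tends to $+\infty$ at the boundary.

**Proof.** Let primes denote derivatives along a line through a point of $D$. Put $v=u-a(r)$, $P=v^TAv$, $\theta=|r'|/r$ and $\xi=\|v'\|_A/\sqrt r$. Since $\|v\|_A<\sqrt r$, the product rule gives
$$|P'|\le r(2\xi+\epsilon_1\theta),\qquad |P''-2r\xi^2|\le C\epsilon_1r(\theta+\xi)^2,\qquad |P'''|\le Cr\theta(\theta+\xi)^2.$$
As $\psi'=r'-P'$, the first bound implies $\theta\le2|\psi'|/r+4\xi$. Put $h^2=(\psi'/\psi)^2+2r\xi^2/\psi$. Since $\psi\le r$,
$$(\theta+\xi)^2\le\frac r\psi(\theta+\xi)^2\le Ch^2.$$
In particular, $h>0$. For $F=-\log\psi$ we obtain
$$F''=\Big(\frac{\psi'}\psi\Big)^2+\frac{P''}\psi=(1+O(\epsilon_1))h^2,\qquad F'''=\frac{P'''}\psi-\frac{3\psi'P''}{\psi^2}-2\Big(\frac{\psi'}\psi\Big)^3=O(h^3).$$
This proves the differential claims. Also $\psi\to0$ at the boundary.

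Finally, consider the pairs of points of $D$ whose segment lies in $D$. They form a nonempty open subset of the connected set $D\times D$. This subset is also closed, because $F$ is convex on such segments and has closed sublevel sets. Hence $D$ is convex. ∎

**Theorem 4.1.** There are absolute constants $c,C>0$ with the following property. Let $n\ge4$ and $\Delta\ge C\log n$. For every deterministic method that is given $x_0$ and $G(x_0)$, there is a function satisfying Assumption A, with $f(x_0)-f_*\le\Delta$, such that $f(x)-f_*>1$ at each of the first $cn\Delta/\log n$ points evaluated.

**Proof.** Let $p=\lfloor n/2\rfloor$ and $\Lambda=C_0\log n$, with $C_0$ a large constant. Put $J=\lfloor\Delta/(K_1\Lambda)\rfloor\ge1$. Let $Z$ be the $p\times p$ tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $-1$.

*The functions.* For each stage $j=0,\dots,J-1$, we shall choose a matrix $U_j$ with orthonormal columns $e_1,\dots,e_p\in\mathbb R^{n-1}$. Put
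$$N_j=U_jZU_j^T,\quad A_j=I+p^2N_j,\quad r_j=e^{(j+1/3)\Lambda},\quad \bar r_j=e^{(j+2/3)\Lambda},\quad v_j=\frac{\epsilon_2}{\sqrt{r_j}}A_j^{-1}e_1.$$
Fix smooth functions $\varphi,\mu:\mathbb R\to[0,1]$. Let $\varphi$ be supported in $(0,1)$ and equal to $1$ on $[\frac13,\frac23]$. Let $\mu$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$b_j(r)=(1+p^2)^{\varphi(\Lambda^{-1}\log r-j)}-1,\qquad \mu_j(r)=\mu(\log(r/r_j)),$$
$$A(r)=I+\sum_jb_j(r)N_j,\qquad a(r)=r\sum_j\mu_j(r)v_j.$$

The $b_j$ have disjoint supports, $0\preceq N_j\preceq4I$, and $r^i|b_j^{(i)}|\le C(1+b_j)/C_0$ for $i=1,2,3$. The derivatives $a''$ and $a'''$ vanish outside the intervals $[r_j,er_j]$. On such an interval, $A=A_j$ and $\|v_j\|_{A_j}\le\epsilon_2/\sqrt{r_j}$. Thus Lemma 4.1 applies if $\epsilon_2$ is small and $C_0$ is large.

Take $f=K_1(re^{-J\Lambda}-\log\psi)$ and $x_0=(1,0)$. Then $f_*=K_1(1-J\Lambda)$ and $f(x_0)-f_*\le\Delta$. The matrix $G(x_0)$ does not depend on the $U_j$. Moreover,
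$$f(r,u)-f_*\ge K_1(\Lambda/3-1)>1\qquad\text{if }r<\bar r_{J-1}.\tag{25}$$

*What an evaluation reveals.* Fix $j$. For a point $(r,u)$, put $\xi=u-r(v_0+\dots+v_{j-1})$.

If $r\le e^{j\Lambda}$, the answer depends only on earlier stages. If $e^{j\Lambda}<r<\bar r_j$, then
$$\psi=r-\xi^T\xi-b_j\xi^TN_j\xi+2r\mu_j\xi^TA_jv_j-r^2\mu_j^2v_j^TA_jv_j.$$
Here $A_jv_j$ is a known multiple of $e_1$, and $v_j^TA_jv_j$ does not depend on $U_j$. So the answer is determined by the earlier stages, $e_1$ and $N_j\xi$.

Now suppose that $r\ge\bar r_j$ and $(r,u)\in D$. Since $A\succeq I$,
$$\|\xi/r-v_j\|\le r^{-1/2}+\sum_{i>j}\|v_i\|\le\frac{2e^{-\Lambda/6}}{\sqrt{r_j}}.$$
Define $\phi\in(0,1/p]$ by $2\cosh\phi=2+p^{-2}$. Then $\det(Z+p^{-2}I)=\sum_{i=0}^pe^{(p-2i)\phi}\le e(p+1)$. By Cramer's rule,
$$e_p^TA_j^{-1}e_1=\frac1{p^2\det(Z+p^{-2}I)}\ge n^{-3}.$$
For large $C_0$, the last two displays imply $e_p^T\xi>0$. Hence a point with $r\ge\bar r_j$ and $e_p^T\xi=0$ lies outside $D$, whatever the later stages are.

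*The adversary.* In each stage we use the rotation argument of Nemirovsky and Yudin [14] for $p-1$ evaluations. Choose $e_1$ arbitrarily. When the $i$-th point of the stage is submitted, with vector $\xi_i$, choose $e_{i+1}$ orthogonal to $e_1,\dots,e_i$ and $\xi_1,\dots,\xi_i$. This is possible because $2i<n-1$.

All later columns will also be orthogonal to $\xi_i$. As $Z$ is tridiagonal, $N_j\xi_i$ is already determined, and $e_p^T\xi_i=0$. So each answer is consistent with all later choices, and it is $+\infty$ if $r\ge\bar r_j$. By (25), none of the first $J(p-1)\ge cn\Delta/\log n$ points has $f-f_*\le1$. ∎

Suppose that $\Delta\ge C\log n$, that $B_0$ is within a factor $n^{O(1)}$ of $G(x_0)$, and that $e^{-n\Delta}\le\varepsilon\le1/4$. Then the bounds of Theorems 3.1 and 4.1 differ by a factor $O(\log^4n)$.

### 4.2 Barrier methods and linear programming

Let $F$ satisfy Assumptions A and B on a domain $D$ of diameter at most $1$. Suppose that $F$ is a barrier with parameter $m\ge1$, that is, $\nabla F^T(\nabla^2F)^{-1}\nabla F\le m$. We minimize $v^Tx$ over $\bar D$, where $\|v\|\le1$, by the sequential scheme of Fiacco and McCormick [5].

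Start with $B_0=I$ and a point $x_0$ such that $F(x_0)\le\min F+1$. In stage $j=0,1,\dots$, run Algorithm 1 with the bisection search on
$$F_j(x)=T_jv^Tx+F(x),\qquad T_j=\Big(1+\frac1{4\sqrt m}\Big)^j,$$
until $\|\nabla F_j\|\le1/8$. Pass the last iterate and the last matrix to the next stage. Stop after the first stage with $T_j\ge2m/\varepsilon$.

**Theorem 4.2.** Let $0<\varepsilon\le1$ and $L=\log(2mn\|\nabla^2F(x_0)\|/\varepsilon)$. The scheme returns an $\varepsilon$-optimal point after at most
$$C\big(nL+\sqrt m\,L\,(\chi\log^3\chi+L)\big)$$
iterations and evaluations. For the logarithmic barrier of a polytope with $m$ inequalities, this is $O(\sqrt{mn}\,L\log^3n+\sqrt m\,L^2)$.

**Proof.** By (9) and the bound on the diameter, $G=\nabla^2F\succeq I$. So $\lambda\le1/8$ at the end of each stage. The standard estimate [15, Theorem 4.2.7]
$$T_j\Big(v^Tx-\min_{x'\in\bar D}v^Tx'\Big)\le m+\frac{(\lambda+\sqrt m)\lambda}{1-\lambda}$$
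shows that the output is $\varepsilon$-optimal. There are $J\le C\sqrt mL$ stages.

With $\theta=1/(4\sqrt m)$, we have $\nabla F_j=(1+\theta)\nabla F_{j-1}-\theta\nabla F$. So each stage $j\ge1$ starts with $\lambda\le1/2$. Hence every stage, including the first, has initial gap at most $2$. By Theorem 3.1, the total number $N$ of iterations is finite. We may assume that $N\ge1$.

We next bound the matrices. Let $x^j$ minimize $F_j$. If $\|x-x_0\|_{x_0}\le1/2$, then $F_j(x)-F_j(x^j)\le T_j+C$, and so $\|x-x^j\|_{x^j}\le CT_j$ by (10). Thus $G(x^j)\preceq CT_j^2G(x_0)$. By Lemma 3.1, $G\preceq e^6G(x^j)$ wherever $F_j\le F_j(x^j)+2$. All Hessians along the steps therefore have norm at most $e^{CL}$. Since $B_{k+1}\preceq B_k+2\bar G_k$, we also have $\|B_k\|\le Ne^{CL}$.

It follows that $E\ge e^{-CL}/N$ at every iterate that fails the stopping test, while $E\le C$ at the start of each stage. Suppose that stage $j$ has $N_j\ge1$ steps. Apply (23) to all but its last step, and (24) to its last step. This gives
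$$\tfrac12\eta N_j\le\Phi^{\rm start}-\Phi^{\rm end}+C(\chi\log^3\chi+L+\log N).$$
The function $\Phi$ does not depend on $T_j$, so these inequalities telescope. As $\Phi_0\le CnL$,
$$N\le CnL+CJ(\chi\log^3\chi+L+\log N).$$
Now $CJ\log N\le N/2+CJ\log(2CJ)$ and $\log J\le CL$, which gives the bound on $N$. The evaluation count follows by telescoping (24) and using Lemma 3.8. For polytopes, $\chi=2\sqrt n$ and $m>n$. ∎

For $m=O(n)$, each iteration or evaluation costs $O(n^2)$ operations, counting a logarithm as one operation. The total is $O(n^3L\log^3n+n^{5/2}L^2)$. This has the same power of $n$ as the partial-updating Newton methods of Gonzaga [8] and Vaidya [22], although our $L$ measures accuracy and conditioning rather than bit length. No Hessian is formed and no linear system is solved. In contrast, the polynomial quasi-Newton interior-point methods of Gondzio and Sobral [7] still take Newton steps.

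## 5 Conclusion

On self-concordant functions, BFGS with Wolfe steps obeys the global bound of Newton's method up to a factor $O(n\log^3n)$, plus terms for the initial matrix and the final accuracy. The same holds with the safeguarded function-value equation (6). In the range described after Theorem 4.1, no deterministic use of values and gradients improves on classical BFGS by more than a factor $O(\log^4n)$ in the worst case. This leaves room for the constant-factor gains reported for modified secant equations in experiments. Whether the logarithmic gap can be closed remains open, as does the effect of rounding errors.
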